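# On the Backhaul Cost of Nearest-Neighbor Oblivious Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious relay describes the output of a memoryless channel to the destination over a link of rate $B$. Dikshtein, Weinberger and Shamai gave an achievable rate for a relay that must compress with a fixed, mismatched metric. We prove converses for a relay that observes vectors in $\mathbb R^d$ and uses the squared Euclidean metric. They hold for every relay codebook and every block length.

First, for a fixed finite input distribution and smooth, positive, bounded channel densities satisfying two moment conditions, the gap between $I(\mathsf X;\mathsf Y)>0$ and the capacity is $\exp\{-(2/\bar\kappa+o(1))B\}$. Here $\bar\kappa$ is a single-letter quantity determined by the derivatives of the posterior. For binary inputs and analytic densities, $\bar\kappa=1+r/2$, where $r$ counts the curved directions of the level sets of the likelihood ratio. Second, for peak-limited fading of constant gain and uniformly random direction, we find the capacity to within a constant depending only on $d$, for all $B$ and all peak amplitudes $\rho\ge1$. There, mismatch multiplies the backhaul needed at high SNR by $(d+1)/2$. In both settings the known achievable-rate expression, applied to continuous outputs, meets the converse to the stated precision.

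## I. Introduction

In the oblivious relay channel [2], a relay that does not know the transmitter's codebook compresses its observation $\mathsf Y^n$ and forwards the result at rate $B$. When the compression rule is free, the capacity is the information bottleneck (IB) function [3]. Such a relay spends its rate only on the posterior of the input given the observation.

Dikshtein, Weinberger and Shamai [1] asked what remains achievable when the relay must select the codeword that minimizes a prescribed metric. Their Theorem 5 gives a random-coding lower bound for finite alphabets, and they leave converse bounds open. It is not evident how much room lies above their bound. In mismatched rate-distortion theory, structured codebooks can beat independent codewords and sometimes remove the mismatch loss entirely [4], [5].

We answer this question in two high-resolution regimes for the squared Euclidean metric on $\mathbb R^d$. A nearest-neighbor relay has convex cells, and a convex cell cannot follow a curved level set of the posterior. The relay is therefore forced to describe coordinates that say nothing about the input. We determine the cost of doing so and show that long blocks do not avoid it.

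The paper is arranged as follows. Sec. II gives the exact exponent at which the capacity approaches $I(\mathsf X;\mathsf Y)$ on regular smooth channels. It then evaluates the exponent in terms of curvature and applies it to fading with an imperfect channel estimate. Sec. III gives the constant-gap capacity for fading of unknown direction, where the loss due to mismatch is unbounded. Sec. IV concludes, and the proofs are in the appendices.

*Related Work:* Later work on the models of [1] treats error exponents and algorithms for the mismatched decoder [6], [7]. Finite-blocklength bounds for an unrestricted relay appear in [8]. We know of no published upper bound for the mismatched relay other than the IB function. For unrestricted scalar quantizers, the optimal worst-case power law of the information loss is given in [9].

The closest results come from approximation theory. Davydov [10] showed that piecewise constants on $N$ convex cells approximate a smooth scalar function with order $N^{-2/(d+1)}$. He also showed that this order is optimal if the Hessian is definite at some point; see also [11]. This is the block-length-one counterpart of the case $\bar\kappa=(d+1)/2$ below. Theorem 1 covers vector-valued posteriors with arbitrary degeneracy, and its converse is uniform in the block length.

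Several of our tools are borrowed. Bounds of the form $\mu(K)\lesssim|K|^p$ on convex sets are Oberlin's curvature condition [12]. Selecting weights by a strictly convex penalty follows Kempf [13], and shifted partitions follow the idea of padded decompositions [14]. We also use power diagrams [15] and shape-gain quantizers [16].

## II. Information Bottleneck Channel with a Nearest-Neighbor Relay

### A. Smooth Memoryless Channels

Fix a finite alphabet $\mathcal X$, an input pmf $\mathsf P_{\mathsf X}$ of full support, and channel densities $f(y|x)$ on $\mathbb R^d$. Rates are in nats. An $(e^{nR},e^{nB},n)$ code has four parts:

- a channel codebook of rate $R$, drawn i.i.d. from $\mathsf P_{\mathsf X}$;
- a relay codebook of at most $e^{nB}$ points $z^n(w)\in(\mathbb R^d)^n$, chosen freely but without knowledge of the channel codebook;
- the relay rule, with ties going to the lowest index,
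$$\mathsf W=\arg\min_w\sum_{i=1}^n|\mathsf Y_i-z_i(w)|^2;\tag{1}$$
- an arbitrary decoder that sees $\mathsf W$ and both codebooks.

The capacity $C(B)$ is the supremum of the rates at which the average error probability can tend to zero. It satisfies
$$C(B)=\sup_n\ \sup_{\text{relay codebooks}}\frac1nI(\mathsf X^n;\mathsf W),\qquad \mathsf X^n\sim\mathsf P_{\mathsf X}^n.\tag{2}$$
Fano's inequality gives the upper bound. For the lower bound, use one relay codebook repeatedly. Rule (1) acts blockwise on a product codebook, so this creates a discrete memoryless channel.

Let $T(y)=(\ln\mathsf P_{\mathsf X|\mathsf Y}(x|y))_{x\in\mathcal X}$. We call the channel *regular* if each $f(\cdot|x)$ is positive, bounded and $C^\infty$, and
$$\mathbb E|\mathsf Y|^2<\infty,\qquad \mathbb E\sup_{|u|\le1}\|DT(\mathsf Y+u)\|^2<\infty.\tag{3}$$

**Definition II.1.** An orthonormal basis $v_1,\dots,v_d$ with weights $a_1,\dots,a_d\ge0$ is *admissible at $y$* if
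$$\partial_{v_1}^{\alpha_1}\cdots\partial_{v_d}^{\alpha_d}T(y)=0\quad\text{for every multi-index }\alpha\ne0\text{ with }\alpha\cdot a<1.$$
Let $\kappa(y)$ be the minimum of $\sum_ja_j$ over admissible weighted bases, and let $\bar\kappa=\mathbb E\,\kappa(\mathsf Y)$.

Informally, $T$ varies by about $\epsilon$ on a box with sides $\epsilon^{a_j}$, and the largest such box has volume about $\epsilon^{\kappa(y)}$.

**Theorem 1.** *For a regular channel with $I(\mathsf X;\mathsf Y)>0$, we have $\bar\kappa>0$ and*
$$\lim_{B\to\infty}-\frac1B\ln\big(I(\mathsf X;\mathsf Y)-C(B)\big)=\frac2{\bar\kappa}.\tag{4}$$

*Proof:* See App. C for achievability and App. D for the converse. ∎

Equivalently, a loss of $\delta$ requires backhaul $(\bar\kappa/2+o(1))\ln(1/\delta)$.

**Remark 1.** For our metric, the expression in [1, Thm. 5] reads
$$R_{\rm rc}(B)=\sup_{\mathsf P_{\mathsf Z}}\ \min_{\mathsf Q_{\mathsf{YZ}}\in\mathcal Q}I(\mathsf X;\mathsf Z).$$
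Here $\mathsf P_{\mathsf Z}$ has finite support. The set $\mathcal Q$ consists of the couplings of $\mathsf P_{\mathsf Y}$ and $\mathsf P_{\mathsf Z}$ that minimize $\mathbb E|\mathsf Y-\mathsf Z|^2$ subject to $I(\mathsf Y;\mathsf Z)\le B$.

Our achievability proofs use maps $\mathsf Z=\arg\min_z\{|\mathsf Y-z|^2+b(z)\}$ with $H(\mathsf Z)\le B$. Since $\mathbb E\,b(\mathsf Z)$ depends only on $\mathsf P_{\mathsf Z}$, such a map is the only element of $\mathcal Q$ for its own output law. Hence $R_{\rm rc}$ obeys the lower bounds of Theorems 1 and 3. In particular, no structured or multi-letter codebook improves on its exponent. As [1, Thm. 5] assumes finite outputs, we prove achievability directly.

### B. Computing the Exponent

Let $k(y)=\operatorname{rank}DT(y)$. Let $r(y)$ be the largest rank, over $\lambda\in\mathbb R^{\mathcal X}$, of the Hessian of $\lambda\cdot T$ restricted to $\ker DT(y)$. Thus $k$ counts the informative directions, and $r$ counts curved directions among the others.

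**Theorem 2.** *For a regular channel and every $y$,*
$$k(y)+\frac{r(y)}2\le\kappa(y)\le\frac{d+k(y)}2.\tag{5}$$
*The left inequality is an equality if $r(y)=d-k(y)$. It is also an equality if $k$ and $r$ are constant near $y$ and either $r=0$ or $k=1$.*

*In particular, for a binary input with real-analytic densities and $I(\mathsf X;\mathsf Y)>0$, the rank $r$ is constant almost everywhere and $\bar\kappa=1+r/2$.*

*Proof:* See App. E. ∎

In these cases each curved direction costs half as much backhaul as an informative direction.

### C. Example: Fading with an Imperfect Estimate

Take the fading model of [1] with $L$ receive antennas, a fixed estimate $\hat h\neq0$, and a finite constellation:
$$\mathsf Y=(\hat h+\Delta)\mathsf X+\mathsf N,\qquad\Delta\sim\mathcal{CN}(0,\sigma_\Delta^2I_L),\quad\mathsf N\sim\mathcal{CN}(0,\sigma^2I_L).$$
Here $d=2L$ and $\sigma>0$. With $v_x=\sigma^2+\sigma_\Delta^2|x|^2$,
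$$\ln f(y|x)=\frac{2\operatorname{Re}(\bar x\hat h^\dagger y)-|y|^2}{v_x}+\text{const}(x).$$
The derivative $DT$ grows at most linearly, so the channel is regular. Modulo constants, the log-likelihood ratios span a space of dimension $k_0\le3$.

An unrestricted relay can quantize $k_0$ of these ratios with step $\epsilon$. This takes rate $k_0\ln(1/\epsilon)+O(1)$ and loses $O(\epsilon^2)$, by (8) below. Its exponent is therefore at least $2/k_0$.

If all $v_x$ are equal, the ratios are affine, and Theorem 2 gives $\bar\kappa=k_0$. Otherwise, some ratio has a nonzero multiple of the identity as its Hessian. Then $r=d-k$ and $k=\min\{k_0,d\}$ almost everywhere, so $\bar\kappa=L+k/2$.

| Constellation | Estimate | $k_0$ | $\bar\kappa$ |
|---|---|---|---|
| On-off keying | $\sigma_\Delta=0$ | 1 | 1 |
| On-off keying | $\sigma_\Delta>0$ | 1 | $L+1/2$ |
| QPSK | any $\sigma_\Delta$ | 2 | 2 |
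| 16-QAM | $\sigma_\Delta=0$ | 2 | 2 |
| 16-QAM, $L\ge2$ | $\sigma_\Delta>0$ | 3 | $L+3/2$ |

For a constellation with unequal amplitudes, any positive estimation error makes $\bar\kappa$ grow linearly with the number of antennas. The corresponding coefficient for an unrestricted relay is at most three.

## III. Fading of Unknown Direction

Theorem 1 concerns a small loss at a fixed SNR. We now show that mismatch can also remove a fixed fraction of the capacity. Let $d\ge2$ and
$$\mathsf Y=\mathsf X\Theta+\mathsf N,\qquad0\le\mathsf X\le\rho.\tag{6}$$
The vector $\Theta$ is uniform on the unit sphere of $\mathbb R^d$, and $\mathsf N\sim\mathcal N(0,I_d)$. They are independent, memoryless and unknown to all nodes. For $d=2$ this is the complex Gaussian channel with a uniformly random phase.

Let $C(B,\rho)$ be the supremum of (2) over finitely supported input distributions on $[0,\rho]$. Define
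$$R^*=\min\left\{B,\ \ln\rho,\ \frac{2B}{d+1}+\frac{d-1}{d+1}\ln\Big(1+\Big[\ln\rho-\frac{2B}{d+1}\Big]^+\Big)\right\}.\tag{7}$$

**Theorem 3.** *There is a constant $c_d$, depending only on $d$, such that for all $B\ge0$ and $\rho\ge1$,*
$$|C(B,\rho)-R^*|\le c_d.$$
*The lower bound is attained with a symbol-by-symbol relay. Moreover, every code of rate $R$ and length $n$ that uses rule (1) is decoded correctly with probability at most $e^{-n(R-R^*-c_d)}$. This holds even if the channel and relay codebooks are designed jointly.*

*Proof:* See App. F. ∎

An unrestricted oblivious relay achieves $\min\{B,\ln\rho\}-O_d(1)$ by rounding $|\mathsf Y|$ when the amplitudes are integers. It thus reaches $\ln\rho-O_d(1)$ at $B=\ln\rho$. A nearest-neighbor relay needs $B=\frac{d+1}2\ln\rho-O_d(1)$ to do the same. For the random-phase channel at $B=\ln\rho$, its capacity is
$$\tfrac23\ln\rho+\tfrac13\ln\ln\rho+O(1),\qquad\rho\to\infty.$$

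## IV. Summary and Outlook

For a Euclidean relay, we found the exact high-backhaul exponent on all regular channels, and the capacity of channel (6) to within a constant. At these precisions, the loss that remains in the optimized bound of [1] is caused by the metric, and no choice of codebook recovers it.

The converses use only the convexity of the cells. They therefore also cover the weighted rule $|y-\hat hz|^2$ and restricted reproduction alphabets. They rely on continuous outputs and do not settle the finite-alphabet problem. Two further open questions are the subexponential factor in Theorem 1 and the best constant in Theorem 3.

## Appendix A: Notation and Standard Facts

We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $|K|$ for volume, and $\|\cdot\|$ for the maximum norm on $\mathbb R^{\mathcal X}$. The cell $K_w=\{y^n:\mathsf W=w\}$ of rule (1) is convex. Sets and functions that we integrate are Borel.

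Constants denoted by $c$, or hidden in $\lesssim$ and $O(\cdot)$, may depend on the channel and on the slack parameters $\beta,J,\eta$. They never depend on $n$, the codebook, or the resolution. In App. F they depend only on $d$.

For positive pmfs, Hoeffding's lemma applied to $\ell=\ln(\mathsf P/\mathsf Q)$ gives
$$\mathsf D(\mathsf P\|\mathsf Q)=\ln\mathbb E_{\mathsf P}e^{-(\ell-\mathbb E_{\mathsf P}\ell)}\le\tfrac12\|\ln\mathsf P-\ln\mathsf Q\|^2.\tag{8}$$

We use the following published results.

**(F1)** [17] Marginals of log-concave functions are log-concave.

**(F2)** [18] Let $P$ be a real polynomial of degree at most $m$, let $K\subset\mathbb R^d$ be a convex body, and let $S\subset K$ have positive volume. Then $\sup_K|P|\le(4d|K|/|S|)^m\sup_S|P|$.

**(F3)** [19] A convex body $K$ contains an ellipsoid of volume at least $d^{-d}|K|$ (John). It has an interior point $o$ such that $|K|\,|(K-o)^\circ|\le|\mathbb B|^2$, where $\circ$ denotes the polar body (Blaschke–Santaló).

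**(F4)** [20, Chs. 4 and 6] Two positive definite matrices can be written as $S=\Gamma\Gamma^\top$ and $S'=\Gamma\Lambda^2\Gamma^\top$, with $\Lambda$ positive diagonal. Their geometric mean $S''=\Gamma\Lambda\Gamma^\top$ is monotone in $S$ and $S'$, and
$$\|\ln S''\|_F^2\le\tfrac12\|\ln S\|_F^2+\tfrac12\|\ln S'\|_F^2-\|\ln\Lambda\|_F^2.$$

## Appendix B: Auxiliary Lemmas

The first two lemmas carry a bound on convex sets in $\mathbb R^d$ to every block length.

**Lemma 4.** *Let $0<p<1$. Let $\mu$ be a measure on a convex body $Q\subset\mathbb R^d$ with $\mu(K)\le a|K|^p$ for all convex $K\subset Q$. Then every bounded log-concave $\psi$ satisfies*
$$\int\psi^p\,d\mu\le e^da\Big(\int_Q\psi\,dy\Big)^p.$$

*Proof:* Normalize $\sup_Q\psi=1$. The superlevel sets of $\psi$ are convex, so Jensen's inequality gives
$$\int\psi^pd\mu\le a\int_0^1|Q\cap\{\psi^p>t\}|^pdt\le a\Big(\int_Q\psi^pdy\Big)^p.$$
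For $y_0\in Q$, integrate $\psi(y)^p\psi(y_0)^{1-p}\le\psi(py+(1-p)y_0)$ over $y\in Q$. Letting $\psi(y_0)\to1$ gives $\int_Q\psi^p\le p^{-d}\int_Q\psi$. Finally, $p^{-dp}\le e^d$. ∎

**Lemma 5.** *Let $0<p\le1$, and let $\nu_1,\dots,\nu_n$ be nondegenerate Gaussian measures on $\mathbb R^d$. Suppose that finite measures $\mu_i$ satisfy $\int\psi^pd\mu_i\le a_i(\int\psi\,d\nu_i)^p$ for all bounded log-concave $\psi$. Then every convex $K\subset\mathbb R^{dn}$ satisfies*
$$(\mu_1\otimes\dots\otimes\mu_n)(K)\le\Big(\prod_ia_i\Big)(\nu_1\otimes\dots\otimes\nu_n)(K)^p.$$

*Proof:* Put $\psi_0=\mathbf 1_K$ and $\psi_i=\int\psi_{i-1}\,\nu_i(dy_i)$. These functions are bounded, and they are log-concave by (F1). Hence $\int\psi_{i-1}^p\,\mu_i(dy_i)\le a_i\psi_i^p$ for all values of the remaining variables. Apply this for $i=1,\dots,n$. ∎

We identify a weighted basis with the matrix $A=\sum_ja_jv_jv_j^\top$. Admissibility depends only on $A$, because a rotation within an eigenspace preserves weighted degrees. It is preserved when weights are increased, and when weights above $1$ are lowered to $1$. The matrix $A=I$ is always admissible.

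The set of admissible pairs $(y,A)$ is closed. To see this, pass to convergent eigenbases and note that $\alpha\cdot a<1$ is an open condition. Thus the minimum defining $\kappa$ is attained, $\kappa$ is lower semicontinuous, and $0\le\kappa\le d$. If $I(\mathsf X;\mathsf Y)>0$, then $DT\neq0$ on a nonempty open set. There $\kappa\ge1$, so $\bar\kappa>0$.

**Lemma 6.** *Fix $\beta\in(0,1)$. Let $P_y$ be the Taylor polynomial of $u\mapsto T(y+u)-T(y)$ of degree $\lceil1/\beta\rceil$. Consider a family of triples $(y,s,\Gamma)$ with $y$ in a compact set, $s\ge0$, and $\Gamma$ a matrix with $\Gamma\mathbb B\subset e^{-\beta s}\mathbb B$. The following are equivalent, with constants uniform over the family:*

1. *$\|T(y+u)-T(y)\|\lesssim e^{-s}$ for $u\in\Gamma\mathbb B$;*
2. *the same bound holds for $u\in2\Gamma\mathbb B$;*
3. *all coefficients of $v\mapsto P_y(\Gamma v)$ are $O(e^{-s})$.*

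*When they hold, say that $\Gamma\mathbb B$ is* level *at $y$. Furthermore:*

*(a) If $A\succeq\beta I$ is admissible at $y$, then $e^{-sA}\mathbb B$ is level at $y$.*

*(b) Suppose $y_i\to y$, $s_i\to\infty$ and $A_i\to A$, with $A_i\succeq\beta I$. If $e^{-s_iA_i}\mathbb B$ is level at $y_i$, then $A$ is admissible at $y$.*

*Proof:* The Taylor remainder is $O(e^{-s})$ on $2e^{-\beta s}\mathbb B$. The equivalence follows because all norms on polynomials of bounded degree are equivalent.

In an eigenbasis of $A$, the coefficient of $v^\alpha$ in $P_y(e^{-sA}v)$ is $e^{-s\alpha\cdot a}\partial^\alpha T(y)/\alpha!$. This gives (a).

For (b), pass to convergent eigenbases with weights $a^{(i)}\to a$. If $\alpha\ne0$ and $\alpha\cdot a<1$, then $\alpha$ has degree below $1/\beta$. Therefore $\|\partial^\alpha T(y_i)\|\lesssim e^{-s_i(1-\alpha\cdot a^{(i)})}\to0$. ∎

## Appendix C: Proof of Achievability for Theorem 1

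The definition of $\kappa$ supplies a good ellipsoid at each point. We select these ellipsoids so that nearby ones have similar shapes, and then build a partition that follows them. Fix an integer $J\ge2$ and put $\beta=1/J$.

*a) Selection of the ellipsoids:* Let $\Phi(A)=\operatorname{tr}A+\beta\operatorname{tr}A^2$. Let $A_y$ minimize $\Phi$ among the matrices admissible at $y$ with $\beta I\preceq A\preceq I$, and call the minimum $\phi(y)$. Clipping the weights that attain $\kappa(y)$ to $[\beta,1]$ shows that
$$\operatorname{tr}A_y\le\phi(y)\le\kappa(y)+2d/J.\tag{9}$$
The function $\phi$ is lower semicontinuous. By Lusin's theorem, its restriction to some compact set $G$ with $\mathsf P\{\mathsf Y\notin G\}\le J^{-2}$ is continuous.

**Lemma 7.** *For each $\tau>0$ and all sufficiently large $s$, if $y,y'\in G$ and $y'-y\in e^{-sA_y}\mathbb B$, then*
$$e^{-\tau s}e^{-sA_y}\mathbb B\subset e^{-sA_{y'}}\mathbb B\subset e^{\tau s}e^{-sA_y}\mathbb B.$$

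*Proof:* Suppose this fails along a sequence with $s\to\infty$. Since $|y-y'|\le e^{-\beta s}$, we may assume that $y$ and $y'$ tend to a common limit $y_*\in G$. Apply (F4) to $S=e^{-2sA_y}$ and $S'=e^{-2sA_{y'}}$. The two ellipsoids are $\Gamma\mathbb B$ and $\Gamma\Lambda\mathbb B$, so failure implies $\|\ln\Lambda\|_F>\tau s$.

Both ellipsoids are level at $y'$. For $\Gamma\Lambda\mathbb B$ this is Lemma 6(a). For $\Gamma\mathbb B$ it follows from $y'+\Gamma\mathbb B\subset y+2\Gamma\mathbb B$.

In norm, each coefficient of $P_{y'}(\Gamma\Lambda^{1/2}v)$ is the geometric mean of the corresponding coefficients of $P_{y'}(\Gamma v)$ and $P_{y'}(\Gamma\Lambda v)$. Hence $\Gamma\Lambda^{1/2}\mathbb B$ is also level at $y'$.

Write this ellipsoid as $e^{-sA''}\mathbb B$, where $S''=e^{-2sA''}$. Monotonicity gives $\beta I\preceq A''\preceq I$. Taking determinants gives $\operatorname{tr}A''=\frac12(\operatorname{tr}A_y+\operatorname{tr}A_{y'})$. The inequality in (F4) now yields
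$$\Phi(A'')\le\tfrac12\big(\phi(y)+\phi(y')\big)-\beta\tau^2/4.$$
By Lemma 6(b), any limit point of $A''$ is admissible at $y_*$. By continuity of $\phi$ on $G$, its $\Phi$-value is below $\phi(y_*)$. This is a contradiction. ∎

*b) Construction of a partition:* Let $s$ be large. Put $\epsilon=e^{-Js}$ and $E_j(y)=e^{-jsA_y}\mathbb B$. Then $e^{-s}E_j(y)\subset E_{j+1}(y)\subset E_j(y)$. Lemma 7 with $\tau=1/J$ gives
$$e^{-s}E_j(y)\subset E_j(y')\subset e^sE_j(y)\tag{10}$$
whenever $1\le j\le J$, $y,y'\in G$ and $y'\in y+E_j(y)$. For $j=0$, (10) holds for all $y,y'$.

Start with a single cell, a cube $Q\supset G+\mathbb B$. For $j=0,\dots,J-1$, cut each current cell that meets $G$ as follows. Choose a point $y'\in G$ in the cell and use the coordinates
$$u(y)=\sqrt d\,e^{2s}e^{jsA_{y'}}y.$$
Cut along the unit grid in these coordinates, shifted by a multiple of $\xi(1,\dots,1)$, where $\xi=1/(dJ^3)$.

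Call a point of the cell *exposed* if its image is within $\xi/4$ of a grid hyperplane. A given point is exposed by at most $d$ of the $1/\xi$ possible shifts. We can therefore choose a shift that exposes at most a fraction $J^{-3}$ of the cell's probability. Over all $J$ steps, the exposed points have probability at most $J^{-2}$.

We claim that after $j\ge1$ steps, the cell of each $y\in G$ lies in $y+E_j(y)$. By induction, (10) applies at step $j$ to $y$ and the chosen $y'$. Two points of one grid box differ by an element of
$$e^{-2s}E_j(y')\subset e^{-s}E_j(y)\subset E_{j+1}(y),$$
which proves the claim.

Next suppose that $y\in G$ is never exposed. At each step, $E_J(y)\subset e^sE_j(y')$. Hence the image of
$$y+\frac{\xi}{4\sqrt d}e^{-3s}E_J(y)$$
stays within $\xi/4$ of $u(y)$, and this subset of $Q$ is never cut. By (9), the final cell of $y$ has volume
$$\gtrsim\epsilon^{\kappa(y)+5d/J}.\tag{11}$$

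Finally, split the complement of $Q$ along the face hyperplanes of $Q$. Cut every cell that misses $G$ by the coordinate hyperplanes at all multiples of $\epsilon$ in $[-1/\epsilon,1/\epsilon]$.

Each of the $J$ steps, and this last one, multiplies the number of cells by $O(\epsilon^{-2d})$. The total number $M$ of cells is therefore $O(\epsilon^{-3dJ})$. Denote the cells by $U_v$, and let $\mathsf V$ index the cell containing $\mathsf Y$.

*c) Analysis of the entropy:* Consider the pmf
$$q(v)=\frac{|U_v\cap Q|}{2|Q|}+\frac1{2M}.$$
Bound (11) holds outside an event of probability at most $2J^{-2}$. Using the first term of $q$ off this event and the second term on it,
$$H(\mathsf V)\le\mathbb E\ln\frac1{q(\mathsf V)}\le\Big(\bar\kappa+\frac{11d}J\Big)\ln\frac1\epsilon+O(1).\tag{12}$$

*d) Analysis of the information loss:* For any pmfs $\mathsf Q_v$ on $\mathcal X$,
$$I(\mathsf X;\mathsf Y)-I(\mathsf X;\mathsf V)\le\mathbb E\,\mathsf D\big(\mathsf P_{\mathsf X|\mathsf Y}(\cdot|\mathsf Y)\,\|\,\mathsf Q_{\mathsf V}\big).$$
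There are three kinds of cells.

- On a cell that meets $G$, $T$ varies by $O(\epsilon)$, by the claim and Lemma 6(a).
- On a cell inside a bounded box of the last grid, $T$ differs from $T(\mathsf Y)$ by at most $\sqrt d\,\epsilon\sup_{|u|\le1}\|DT(\mathsf Y+u)\|$.
- The remaining cells lie in $\{|y|\ge1/(2\epsilon)\}$, which has probability $O(\epsilon^2)$.

For the first two kinds, let $\mathsf Q_v$ be the posterior at a point of the cell. For the third, let it be uniform, so that the divergence is at most $\ln|\mathcal X|$. By (3) and (8),
$$I(\mathsf X;\mathsf Y)-I(\mathsf X;\mathsf V)\lesssim\epsilon^2.\tag{13}$$

*e) Relay codebook:* We show that $C(B)\ge I(\mathsf X;\mathsf V)$ whenever $B>H(\mathsf V)$.

The partition comes from a binary tree of hyperplane cuts. For a leaf $v$, let $h_{v,1},h_{v,2},\dots$ be the affine functions defining the cuts on its path, with signs chosen to be positive on its side. Give the leaf the affine score $\sum_i\zeta^ih_{v,i}(y)$.

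Suppose that $y$ lies on no cut and belongs to leaf $v$. If another leaf branches off at depth $i$, the score of $v$ exceeds its score by $2\zeta^i|h_{v,i}(y)|+O(\zeta^{i+1})$. So the leaf $\mathsf V_\zeta$ of highest score equals $\mathsf V$ with probability tending to one as $\zeta\to0$. The corresponding entropies and mutual informations converge.

Fix $\zeta$ with $H(\mathsf V_\zeta)<B$ and discard repeated scores. Since the scores are affine, there are $z_v\in\mathbb R^d$ and $b_v\in\mathbb R$ with
$$\mathsf V_\zeta=\arg\min_v\{|\mathsf Y-z_v|^2+b_v\},$$
and the minimizer is almost surely unique.

For large $n$, take a typical set of at most $e^{nB}$ sequences $v^n$. Assign to each the codeword of length $n+1$
$$\Big(z_{v_1},\dots,z_{v_n},\ \big(t+\textstyle\sum_ib_{v_i}\big)^{1/2}e_1\Big),$$
where $e_1$ is a unit vector and $t$ is large. As $t\to\infty$, its squared distance from a fixed $y^{n+1}$ equals
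$$\sum_{i\le n}\big(|y_i-z_{v_i}|^2+b_{v_i}\big)+|y_{n+1}-\sqrt t\,e_1|^2+o(1).$$
The middle term is common to all codewords. Thus rule (1) returns $\mathsf V_\zeta^n$ with probability arbitrarily close to one, when first $n$ and then $t$ are large. Fano's inequality and (2) give $C(B)\ge I(\mathsf X;\mathsf V_\zeta)$. Now let $\zeta\to0$.

By (12) and (13), the lower limit in (4) is at least $2/(\bar\kappa+11d/J)$. Letting $J\to\infty$ completes the proof. ∎

## Appendix D: Proof of the Converse for Theorem 1

Fix $\eta\in(0,1)$.

*a) Volume of convex sets on which $T$ is nearly constant:* Fix $y_0$ and put $\kappa_0=[\kappa(y_0)-\eta]^+$. We claim that for convex $K$ in some neighborhood of $y_0$, and all $h>0$,
$$\operatorname{diam}T(K)\le h\quad\Longrightarrow\quad|K|\lesssim h^{\kappa_0}.\tag{14}$$
This is trivial if $\kappa_0=0$. Otherwise, failure gives convex bodies $K_i\subset y_0+i^{-1}\mathbb B$ with
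$$\operatorname{diam}T(K_i)\le e^{-s_i},\qquad|K_i|>i\,e^{-s_i\kappa_0}.$$
In particular, $s_i\to\infty$. By (F3), for large $i$ the body $K_i$ contains an ellipsoid $y_i+e^{-s_iA_i}\mathbb B$ with $A_i\succeq0$ and $\operatorname{tr}A_i\le\kappa_0$.

Let $A$ be a limit point of the $A_i$, and put $\beta=\eta/(2d)$. Lemma 6(b) shows that $A+\beta I$ is admissible at $y_0$. Its trace is at most $\kappa(y_0)-\eta/2$, a contradiction.

For almost every $y_0$, the $\mathsf P_{\mathsf Y}$-average of $\kappa$ over all small cubes centered at $y_0$ is at most $\kappa(y_0)+\eta$. Vitali's covering theorem gives finitely many disjoint closed cubes $Q_j$ with centers $y_j$, such that:

- each cube has this averaging property;
- (14) holds in $Q_j$ with exponent $\kappa_j=[\kappa(y_j)-\eta]^+$;
- the union has probability at least $1-\eta$.

Let $\chi(y)=\chi_j=[\kappa_j-d\eta]^+$ on $Q_j$, and let $\chi=0$ elsewhere. Then
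$$0\le\chi\le d,\qquad\mathbb E\chi(\mathsf Y)\ge\bar\kappa-(2d+2)\eta.\tag{15}$$

*b) Arbitrary convex sets:* Put $m=\lceil1/\eta\rceil$, $\theta=1/(dm)$ and $p=1-\theta$. We show that, uniformly in $\epsilon\in(0,1)$, $t\in\mathbb R^{\mathcal X}$ and convex $K\subset Q_j$,
$$|K\cap\{\|T-t\|\le\epsilon\}|\lesssim\epsilon^{\theta\chi_j}|K|^p.\tag{16}$$
The case $\chi_j=0$ is trivial. Otherwise, split $Q_j$ into $O(\epsilon^{-d\eta})$ cubes of side at most $\epsilon^\eta$. On each of them, $T$ is within $O(\epsilon)$ of a polynomial $P$ of degree $m$.

Let $K'$ be the part of $K$ in one such cube, and put $h=\max\{\epsilon,\sup_{K'}\|P-t\|\}$. By (14), $|K'|\lesssim h^{\kappa_j}$. Apply (F2) to the largest component of $P-t$, and use $\theta\kappa_j\le1/m$:
$$|K'\cap\{\|T-t\|\le\epsilon\}|\lesssim|K'|\Big(\frac\epsilon h\Big)^{1/m}\le|K'|\Big(\frac\epsilon h\Big)^{\theta\kappa_j}\lesssim\epsilon^{\theta\kappa_j}|K'|^p.$$
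Hölder's inequality gives $\sum_{K'}|K'|^p\lesssim\epsilon^{-d\eta\theta}|K|^p$, and (16) follows.

*c) Passage to blocks:* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Define
$$\omega_t(y)=\begin{cases}\epsilon^{-\theta\chi(y)},&\|T(y)-t\|\le\epsilon,\\1,&\text{otherwise.}\end{cases}$$
For bounded log-concave $\psi$,
$$\int\psi^p\omega_t\,d\gamma\le\int\psi^pd\gamma+\sum_j\epsilon^{-\theta\chi_j}\int_{Q_j\cap\{\|T-t\|\le\epsilon\}}\psi^pd\gamma\lesssim\Big(\int\psi\,d\gamma\Big)^p.$$
The first term is handled by Jensen's inequality. For the others, use (16), Lemma 4, and the upper and lower bounds on the Gaussian density on $Q_j$. Lemma 5 now gives, for every cell $K_w$ and all $t_1,\dots,t_n$,
$$\int_{K_w}\prod_i\omega_{t_i}(y_i)\,d\gamma^n\le e^{cn}\gamma^n(K_w)^p.\tag{17}$$

*d) A good relay locates the posterior:* Take any relay codebook with $I(\mathsf X^n;\mathsf W)\ge n(I(\mathsf X;\mathsf Y)-\delta)$, where $\delta>0$ is small. Let $\hat{\mathsf P}_i$ be the conditional pmf of $\mathsf X_i$ given $(\mathsf W,\mathsf X^{i-1})$, and put $t_i=\ln\hat{\mathsf P}_i$. The chain rule gives
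$$\sum_i\mathbb E\,\mathsf D\big(\mathsf P_{\mathsf X|\mathsf Y}(\cdot|\mathsf Y_i)\,\|\,\hat{\mathsf P}_i\big)=H(\mathsf X^n|\mathsf W)-H(\mathsf X^n|\mathsf Y^n)\le n\delta.$$

On $\bigcup_jQ_j$ the posterior is bounded away from zero. So if $\mathsf Y_i$ lies in this set and $\|T(\mathsf Y_i)-t_i\|>\epsilon$, Pinsker's inequality bounds the $i$th divergence below by $c_0\epsilon^2$, for a constant $c_0>0$.

Choose $\epsilon^2=\delta/(c_0\eta)$. The probabilities of these events then average to at most $\eta$. By (15),
$$\mathbb E\sum_i\ln\omega_{t_i}(\mathsf Y_i)\ge n\theta\big(\bar\kappa-(3d+2)\eta\big)\ln\frac1\epsilon.\tag{18}$$

*e) Analysis of the rate:* Given $(\mathsf W,\mathsf X^n)=(w,x^n)$, the $t_i$ are constants and $\mathsf Y^n\in K_w$. The variational formula for divergence and (17) give
$$\mathbb E\Big[\sum_i\ln\omega_{t_i}(\mathsf Y_i)\,\Big|\,w,x^n\Big]\le\mathsf D(\mathsf P_{\mathsf Y^n|w,x^n}\|\gamma^n)+cn+p\ln\gamma^n(K_w).$$
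The divergence averages to
$$I(\mathsf Y^n;\mathsf W|\mathsf X^n)+n\mathsf D(\mathsf P_{\mathsf Y|\mathsf X}\|\gamma|\mathsf P_{\mathsf X})\le H(\mathsf W)+O(n),$$
because the densities are bounded and $\mathbb E|\mathsf Y|^2<\infty$. The numbers $\gamma^n(K_w)$ form a pmf, so $\mathbb E\ln\gamma^n(K_{\mathsf W})\le-H(\mathsf W)$.

The left side of (18) is therefore at most $\theta H(\mathsf W)+O(n)$. Since $H(\mathsf W)\le nB$,
$$B\ge\frac{\bar\kappa-(3d+2)\eta}2\ln\frac1\delta-O(1),$$
where the constant does not depend on $n$, $\delta$ or the codebook. By (2), this holds for every small $\delta>I(\mathsf X;\mathsf Y)-C(B)$. Let $B\to\infty$ and then $\eta\to0$. ∎

## Appendix E: Proof of Theorem 2

*a) Upper bound:* Weights $1/2$ on $\ker DT(y)$ and $1$ on its orthogonal complement are admissible. Their sum is $(d+k)/2$.

*b) Lower bound:* Work in an admissible basis. Let the rows of $F$ be $k$ independent gradients of components of $T$. Let $H$ be the Hessian of a combination $\lambda\cdot T$ that attains $r$. Row and column elimination shows that
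$$\begin{pmatrix}0&F\\F^\top&H\end{pmatrix}$$
has rank $2k+r$. A nonzero minor of that order contains $2k+r$ nonzero entries in distinct rows and columns.

Give the first $k$ indices weight zero, and the others their basis weights. By admissibility, the row and column weights of each nonzero entry sum to at least one. Adding these inequalities gives $2k+r\le2\sum_ja_j$.

*c) Equality:* If $r=d-k$, the two bounds coincide. Otherwise, suppose that $k$ and $r$ are constant near $y$. The level set of $T$ through $y$ is then locally a manifold with tangent space $\ker DT$. Its second fundamental form satisfies $DT(\mathrm{II}(u,u'))=-D^2T(u,u')$.

If $r=0$, the level set is locally affine. Weights $0$ along it and $1$ across it are admissible, so $\kappa=k$.

If $k=1$, the level set is a hypersurface whose second fundamental form has constant rank $r$. Such a hypersurface contains, around each point, an open piece of an affine subspace of dimension $d-1-r$, along which its tangent hyperplane is constant [21]. Assign weight $0$ to this subspace, weight $1/2$ to the other $r$ tangent directions, and weight $1$ to the normal. Along the subspace, $T$ is constant and its first derivatives in those $r$ directions vanish. The weights are therefore admissible, and their sum is $1+r/2$.

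For a binary input, $T$ is a function of the scalar log-likelihood ratio. If this ratio is analytic and nonconstant, its gradient and its bordered Hessian have maximal rank on an open set of full measure. On that set $k=1$ and $r$ is constant. ∎

## Appendix F: Proof of Theorem 3

Put $p=\frac{d-1}{d+1}$, $b=\frac{2B}{d+1}=(1-p)B$ and $g=[\ln\rho-b]^+$. Then $R^*=\min\{B,\ln\rho,b+p\ln(1+g)\}$.

### A. Achievability

Let $u=[R^*-\ln(1+g)]^+$ and $\epsilon=e^{-u}$. From the definition of $R^*$,
$$u\le\min\{b,\ln\rho\},\qquad R^*+\tfrac{d-1}2u\le B.\tag{19}$$
Consider the amplitudes $x_i=(1+\epsilon)^i/(e\epsilon)$ for $i\ge0$. The number of them in $[0,\rho]$ is at least
$$\epsilon^{-1}\ln(e\rho\epsilon)=e^u(1+\ln\rho-u)\ge e^u(1+g)\ge e^{R^*}.$$

Choose at most $c_1\epsilon^{-(d-1)/2}$ unit vectors so that every unit vector has inner product at least $1-\epsilon/4$ with one of them. Here $c_1\ge1$ depends only on $d$.

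Let $\mathsf X$ be uniform on the first $m=\lfloor e^{R^*}/c_1\rfloor$ amplitudes. If $m=0$, then $R^*=O(1)$ and there is nothing to prove. The relay codebook consists of all products of these $m$ amplitudes with the chosen unit vectors. By (19), it has at most $e^B$ points.

Rule (1) first selects the unit vector with the largest inner product $\mathsf G$ with $\mathsf Y$. It then selects the amplitude $\hat{\mathsf X}$ nearest to $\mathsf G$. Since $|\mathsf G-\mathsf X|\le\epsilon\mathsf X/4+|\mathsf N|$,
$$|\hat{\mathsf X}-\mathsf X|\le\epsilon\mathsf X/2+2|\mathsf N|.$$
The amplitude gaps adjacent to $\mathsf X$ are at least $\epsilon\mathsf X/2$, and all gaps are at least $1/e$. So the indices of $\hat{\mathsf X}$ and $\mathsf X$ differ by at most $1+2e|\mathsf N|$. This integer difference has bounded first absolute moment, and hence bounded entropy. Thus
$$I(\mathsf X;\mathsf W)\ge\ln m-O(1)\ge R^*-O(1).$$

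### B. Converse

*a) Convex sets and the sphere:* Let $\mathbb S=\partial\mathbb B$. For convex $K\subset\mathbb B$,
$$\operatorname{area}(K\cap\mathbb S)\lesssim|K|^p.\tag{20}$$
This is a case of the affine isoperimetric inequality [19], and we recall the standard argument. We may take $K$ closed with nonempty interior, since a hyperplane meets $\mathbb S$ in zero area.

Choose $o$ as in (F3). At $v\in K\cap\mathbb S$, the support function of $K-o$ equals $h(v)=1-o\cdot v$. The volume formulas for cones with apex $o$ and for the polar body give
$$\int_{K\cap\mathbb S}h\le d|K|,\qquad\int_{K\cap\mathbb S}h^{-d}\le d|(K-o)^\circ|\lesssim|K|^{-1}.$$
By Hölder's inequality, the area is at most $(\int h)^{d/(d+1)}(\int h^{-d})^{1/(d+1)}$. This proves (20).

*b) One channel use:* For an input $x$, let $j=j(x)=\lceil\ln\max\{x,1\}\rceil$ and $\gamma_j=\mathcal N(0,4e^{2j}I_d)$. We claim that bounded log-concave functions $\psi$ satisfy
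$$\mathbb E[\psi(\mathsf Y)|x]\lesssim e^j\int\psi\,d\gamma_j,\qquad\mathbb E[\psi(\mathsf Y)^p|x]\lesssim\Big(\int\psi\,d\gamma_j\Big)^p.\tag{21}$$

For the first bound, split $e^{-|y-x\Theta|^2/2}$ into two equal factors. Since $|y|^2\le2|y-x\Theta|^2+2x^2$, one factor is $\lesssim\exp(-|y|^2/(8e^{2j}))$. The other has mean $\lesssim e^{-j(d-1)}$ over $\Theta$, because a ball of radius $t$ contains a fraction $O((t/x)^{d-1})$ of the sphere $x\mathbb S$. So $f(y|x)$ is at most $O(e^j)$ times the density of $\gamma_j$.

For $x\le1$, the second bound follows from the first by Jensen's inequality. For $x>1$, condition on $\mathsf N$. Then (20) and Lemma 4 give
$$\mathbb E[\psi(\mathsf Y)^p|x,\mathsf N]\lesssim\Big(x^{-d}\int_{\mathsf N+x\mathbb B}\psi\,dy\Big)^p\lesssim e^{|\mathsf N|^2/4}\Big(\int\psi\,d\gamma_j\Big)^p.$$
The last step holds because the density of $\gamma_j$ is $\gtrsim x^{-d}e^{-|\mathsf N|^2/4}$ on that ball. As $\mathbb Ee^{|\mathsf N|^2/4}=2^{d/2}$, (21) follows.

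Now let $\theta\in(0,1]$ and $q=\theta+(1-\theta)p$. Hölder's inequality interpolates the two bounds in (21), uniformly in $\theta$:
$$\mathbb E[\psi(\mathsf Y)^q|x]\lesssim e^{\theta j}\Big(\int\psi\,d\gamma_j\Big)^q.\tag{22}$$

*c) Analysis of the probability of correct decoding:* With $j$ ranging from $0$ to $\lceil\ln\rho\rceil$, define
$$Z=\sum_je^{\theta j/q}\le\frac2\theta(e\rho)^{\theta/q},\qquad\nu=\frac1Z\sum_je^{\theta j/q}\gamma_j.$$
Apply Lemma 5 to (22), and then use $e^{\theta j/q}\gamma_j\le Z\nu$. For every input sequence and every cell,
$$\mathsf P\{\mathsf W=w|x^n\}\le e^{cn}Z^{nq}\nu^n(K_w)^q.$$
There are at most $e^{nB}$ cells, and they are disjoint. Hence $\sum_w\nu^n(K_w)^q\le e^{n(1-q)B}=e^{n(1-\theta)b}$.

For any channel codebook of rate $R$ and any decoder, the probability of correct decoding is thus at most
$$e^{-nR}\sum_w\sup_{x^n}\mathsf P\{\mathsf W=w|x^n\}\le\exp\Big\{-n\Big[R-(1-\theta)b-\theta\ln\rho-q\ln\frac1\theta-O(1)\Big]\Big\}.$$

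The three terms of $R^*$ now follow.

- The sum over $w$ is at most $e^{nB}$, which gives the term $B$.
- The choice $\theta=1$ gives the term $\ln\rho$.
- The choice $\theta=1/(1+g)$ gives the third term, because
$$(1-\theta)b+\theta\ln\rho\le b+1,\qquad q\ln\frac1\theta\le p\ln(1+g)+1.$$

The probability of correct decoding is therefore at most $e^{-n(R-R^*-c_d)}$. This bound holds for each pair of codebooks, so it also holds on average over a random channel codebook. ∎
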